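# SUBQUADRATIC BASIS UPDATES FOR PROBLEMS IN COLUMN BLOCK ANGULAR FORM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** *We study the cost of a pivot for linear programs in column block angular form, with $b$ diagonal blocks of at most $d$ rows and at most $d$ basic angular columns. The block update of Stern and Vavasis takes order $d^2$ time on $b+1$ processors, and order $bd^2$ operations in all when an angular column enters. Using fast matrix multiplication, we give deterministic procedures, in exact arithmetic, whose worst-case cost is subquadratic in $d$. Suppose that the constraint matrix is preprocessed and that each block has $O(d)$ columns. Then every pivot takes $O(d^{1.684})$ operations in total and $O(d)$ communication, independently of $b$, on an implicit representation that returns any tableau entry at the same cost. Under the same assumptions, one variant performs a complete simplex iteration, with Dantzig's or Bland's rule, in $O(bd^{1.684})$ operations. Another handles pivots and returns entries of the Cholesky factor in parallel time $O(d^{1.684})$. For arbitrary entering columns, a pivot and the computation of a row of the basis inverse take parallel time $O(d^{1.684})$, with $O(bd)$ communication.*

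**KEY WORDS:** Linear programming, simplex method, basis update, fast matrix multiplication.

## 1. PIVOTS AND TABLEAUX

Consider the linear program

$$\min\{fx : x\ge 0,\ Ax=h\}.$$

A *basis* is a set $\mathcal B$ of columns of $A$ that form a square nonsingular matrix $B$. A *pivot* exchanges one column of $\mathcal B$ for another, so that the result is again a basis. The *tableau* is

$$H=B^{-1}\hat A,\qquad \hat A=[A\ \ I],$$

and we index its rows by $\mathcal B$. An iteration of the simplex method uses one column of $H$ for the ratio test and one row of $H$ to revise the reduced costs. The method therefore needs a representation of $B$ that gives access to $H$ and is cheap to update, whatever pivots are chosen.

For matrices in column block angular form, Stern and Vavasis [14] use the Cholesky factor $U$ of $B^tB$. Their Theorem 7.1 bounds the time of an update, on one processor per block, by $12d^2+bd$ up to lower order terms. Here $b$ is the number of blocks and $d$ bounds the block dimensions of the basis. One pivot can change order $d^2$ entries of $U$, so the exponent 2 cannot be improved while $U$ is stored explicitly.

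In this paper we lower the exponent to $1.684$ with implicit representations. The main result, Theorem 6.1, assumes that $A$ is known in advance and has $O(d)$ columns per block. It bounds the *total* work of a pivot, on all processors together, by $O(d^{1.684})$. Under the same assumption, Theorem 7.1 gives complete tableau rows and columns, and Theorem 8.1 gives entries of $U$, both in parallel time $O(d^{1.684})$. Theorem 7.2 drops the assumption and keeps this parallel time for pivots and for rows of $B^{-1}$. These three variants need more communication than the main procedure. All the bounds are for exact arithmetic.

The argument rests on one count. The diagonal blocks of a basis fall short of being square by at most $d$ columns altogether. A block that is nearly square interacts with the others through a short vector, and is cheap to treat on demand. The remaining blocks are so few that their interactions can be tabulated.

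## 2. THE COLUMN BLOCK ANGULAR FORM

The rows of $A$ are divided into $b$ blocks. Block $k$ has $m(k)$ rows. They vanish outside a diagonal block $D^k$, with $na(k)$ columns, and an angular block $E^k$, whose $na(b+1)$ columns are common to all $k$. The *own columns* of block $k$ are the columns of $D^k$ and the $m(k)$ unit columns of $\hat A$ belonging to its rows. Columns are distinguished by name, even when they are equal as vectors.

A basis takes $n(k)$ columns of $D^k$, which form a matrix $B^k$, and $p$ angular columns. Let $d$ be a fixed bound on every $m(k)$ and on all the values taken by $p$; this is the quantity $dbmax$ of [14]. The columns of $B^k$ are independent, so the *deficiency* $\delta(k)=m(k)-n(k)$ is nonnegative. Since $B$ is square,

$$\sum_{k=1}^b\delta(k)=p\le d. \tag{2.1}$$

We consider two settings.

- *Stored columns.* The matrix $A$ is available for preprocessing, and $na(k)=O(d)$ for $1\le k\le b+1$.
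- *Arbitrary columns.* Only the first basis is known in advance. Each pivot brings a new diagonal or angular column, and nothing is assumed about $na(k)$. The bounds of [14] hold in this setting.

Following [14], pivots fall into five cases. In cases I and II both columns are diagonal, from different blocks and from the same block respectively. In case III only the leaving column is angular, in case IV only the entering column is, and in case V both are. Our procedures treat all five alike.

## 3. BASIS REPRESENTATIONS

We use two classical devices. The first is the Schur complement update of Bisschop and Meeraus [4]; see also [8]. It expresses the current tableau through that of an earlier *reference basis*.

**Lemma 3.1.** *Let $\mathcal B_0$ and $\mathcal B$ be bases of the same matrix, with tableaux $H_0$ and $H$. Put $L=\mathcal B_0\setminus\mathcal B$ and $N=\mathcal B\setminus\mathcal B_0$. Then $M=H_0[L,N]$ is nonsingular, and*

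$$\begin{aligned}H[N,\bullet]&=M^{-1}H_0[L,\bullet],\\ H[c,\bullet]&=H_0[c,\bullet]-H_0[c,N]\,M^{-1}H_0[L,\bullet]\qquad(c\in\mathcal B_0\cap\mathcal B).\end{aligned}\tag{3.1}$$

*Proof.* We have $H_0=H_0[\bullet,\mathcal B]\,H$, where $H_0[\bullet,\mathcal B]=B_0^{-1}B$ is nonsingular. The columns of this matrix indexed by $\mathcal B_0\cap\mathcal B$ are unit vectors vanishing on $L$. Hence it is block triangular, with diagonal blocks $M$ and $I$. Rows $L$ and $c$ of the equation give (3.1). ∎

A pivot adds, deletes or replaces at most one row and one column of $M$. If $M$ is padded with an identity matrix, this is a change of rank at most two, up to permutations. The Sherman–Morrison–Woodbury formula then updates $M^{-1}$ in $O(|L|^2+1)$ operations, once the new entries of $M$ are known.

The second device is a working basis for the angular columns, as in Kall [9] and Strazicky [15]. Complete $B^k$ to a nonsingular *local basis* $\bar B^k$ with $\delta(k)$ unit columns. We call these columns *artificial* and denote their set by $\mathcal A_k$. The *local tableau* is

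$$\Theta^k=(\bar B^k)^{-1}[D^k\ \ E^k\ \ I].$$

Let $\mathcal S$ and $\mathcal C$ be the sets of diagonal and angular columns of the reference basis, and let $\mathcal A=\bigcup_k\mathcal A_k$. Then $\mathcal S\cup\mathcal A$ is a block diagonal basis of $\hat A$. Its tableau $\Theta$ consists of the $\Theta^k$, filled out with zeros. Put

$$z_j=\Theta[\mathcal A,j],\qquad Z=\Theta[\mathcal A,\mathcal C].$$

For $c\in\mathcal S$ let $\theta_c=\Theta[c,\bullet]$ and $g_c=\Theta[c,\mathcal C]$. For $c\in\mathcal C$ let $\theta_c=0$ and $g_c=-e_c^t$. Lemma 3.1, applied to the bases $\mathcal S\cup\mathcal A$ and $\mathcal S\cup\mathcal C$, shows that the $p\times p$ matrix $Z$ is nonsingular and that

$$H_0[c,j]=\theta_c(j)-g_c\,y_j,\qquad y_j=Z^{-1}z_j. \tag{3.2}$$

With stored columns, a row of $\Theta$ is described by $O(d)$ numbers, its entries in the own and angular columns. We keep the $p$ artificial rows in one array $\Phi$ of size $p\times O(d)$. The own columns of different blocks share the same storage positions in $\Phi$.

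If $j$ is an own column of block $k$, then $z_j$ vanishes outside $\mathcal A_k$. We will use this fact repeatedly.

## 4. BLOCK OPERATIONS

We use the network of [14]. Node $k$ holds the rows of block $k$, and node 0 is responsible for the angular columns. We write $pTime$ for parallel processing time, $work$ for the number of operations on all nodes together, and $INC$ for the number of words sent between nodes. Arithmetic operations, comparisons and index operations have unit cost.

Let $\omega(1,s,1)$ be the exponent of multiplying an $n\times n^s$ matrix by an $n^s\times n$ matrix, and let $\omega=\omega(1,1,1)$. Extending the bound $\omega\le 9/4$ of [12], Uznański [16, Corollary 1.2] proved that

$$\omega(1,s,1)\le 1+s+\frac1{4s}\qquad(s\ge 1/2); \tag{4.1}$$

see also [3, Theorem 1.2]. Fix a constant $\kappa<1$ such that

$$\omega(1,\kappa,1)<3\kappa, \tag{4.2}$$

and put $K=2\lceil d^\kappa\rceil$. By (4.1), every $\kappa<1$ above $(1+\sqrt3)/4=0.68301\ldots$ qualifies. We take $\kappa=0.684$, so that $dK=O(d^{1.684})$. Note that $d\le K^2$ and $K=O(d)$.

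We need two dense operations.

1. The product of an $O(d)\times O(K)$ matrix and an $O(K)\times O(d)$ matrix costs $O(K^3)$, by (4.2).
2. Products, inverses and triangular factorizations of matrices of dimensions $O(d)$ cost $O(d^{\omega+\varepsilon})$ for every $\varepsilon>0$ [7]. Splitting the inner dimension gives $\omega\le\omega(1,\kappa,1)+1-\kappa<1+2\kappa$, so this cost is $O(dK^2)$. In particular, a local basis and its tableau can be found within this bound.

All our representations have the same form. They keep a reference basis, *record* up to $2K$ pivots against it, and answer queries about the current basis. They can also *reinvert*, which makes the current basis the reference. The following standard lemma removes the pauses for reinversion; compare [6, Appendix B]. It holds for any even period $K$.

**Lemma 4.1.** *Suppose that recording a pivot obeys given bounds on $pTime$, $work$ and $INC$, and that a reinversion costs $O(K)$ times these bounds. Then every pivot of an unlimited sequence can be handled within a constant multiple of the bounds. The cost of queries is unchanged.*

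*Proof.* Keep two independent copies, and group the pivots in phases of $K$. In each phase one copy is active: it records the pivots and answers the queries. The other copy is up to date as of the beginning of the phase.

Cut the reinversion of this second copy each time one of the bounds is reached, splitting messages if necessary. This gives $O(K)$ pieces, and we execute a constant number of them at each of the first $K/2$ pivots. At pivot $K/2+i$ the copy records pivots $2i-1$ and $2i$ of the phase, which are known by then.

At the end of the phase it is up to date, and the copies exchange roles. Neither copy ever holds more than $2K$ recorded pivots. ∎

The next lemma is a weak form of the dynamic inverse of Sankowski [13].

**Lemma 4.2.** *With stored columns, and after $O(dK^2)$ operations of preprocessing, node $k$ can perform a pivot on $\Theta^k$, or produce any row or column of it, in $O(dK)$ operations in the worst case. It can multiply $\Theta^k$ by a vector, on either side, in $O(d^2)$ operations.*

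*Proof.* Store a reference tableau explicitly, together with $M^{-1}$. Recording costs $O(K^2)$, and (3.1) gives the queries and the products. Reinversion from scratch costs $O(dK^2)$. Apply Lemma 4.1. ∎

A block that receives no local pivots does no work in this scheme.

Now call block $k$ *heavy* if $\delta(k)>K$, and *light* otherwise. Call a column *tabulated* if it is angular or is an own column of a heavy block. Dividing a problem by size between fast multiplication and direct computation is a familiar idea [2]. Here it is made effective by (2.1).

**Lemma 4.3.** *Let $\Phi$ be given, and let $P$ be a matrix with at most $d$ rows and with columns indexed by $\mathcal A$. The vectors $Pz_j$ for all tabulated $j$ can be computed in $O(dK^2)$ operations. For any other column $j$, the vector $Pz_j$ can be computed in $O(dK)$ operations. There are $O(d\min\{b,d/K\}+d)$ tabulated columns.*

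*Proof.* The angular columns require one product of dimensions $O(d)$. If $j$ is an own column of block $k$, then

$$Pz_j=P[\bullet,\mathcal A_k]\ \Theta[\mathcal A_k,j].$$

For a light block this costs $O(dK)$.

For a heavy block we treat its $O(d)$ own columns together. Splitting $\mathcal A_k$ into groups of at most $K$ gives $\lceil\delta(k)/K\rceil\le2\delta(k)/K$ products, each of cost $O(K^3)$. By (2.1), all heavy blocks together cost $O((d/K)K^3)=O(dK^2)$. Also by (2.1), there are at most $d/K$ of them. ∎

## 5. BLOCK REINVERSION

In this section and the next, the columns are stored. The reference basis is represented as follows.

- Node $k$ holds $\Theta^k$, in the form of Lemma 4.2.
- Node 0 holds $\Phi$, $\mathcal C$, $Z^{-1}$, and the vectors $y_j$ for all tabulated $j$.

By Lemma 4.3 with $P=Z^{-1}$, these data can be set up with $O(dK^2)$ operations per node. They change only at reinversions. Each $\Theta^k$ contains all the angular columns, so the nodes $k\ge1$ need not know which of them are basic.

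Let the current basis be $(\mathcal B_0\setminus L)\cup N$, with $|L|=|N|\le 2K$. We cannot afford to recompute the local tableau of each affected block, because there may be order $K$ such blocks. Instead we pivot locally and assemble all the changes of $\Phi$ in one product.

Number the rows of $\Theta^k$ by position, an entering column taking the position of the leaving one. A local pivot in position $r$ and column $j$ replaces $\Theta^k$ by $\Theta^k-\alpha\rho$, where

$$\alpha=\Theta^k[\bullet,j]-e_r,\qquad \rho=\Theta^k[r,\bullet]/\Theta^k[r,j]. \tag{5.1}$$

These are the steps of the reinversion.

1. For each diagonal column $c\in L$, its node $k$ finds a unit column $i$ with $\Theta^k[c,i]\ne0$ and exchanges $c$ for $i$. Such a column exists, because the entries of row $c$ in the unit columns form a row of $(\bar B^k)^{-1}$. It is not in the local basis, since the other local basic columns vanish in row $c$.

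   $work=O(dK^2)$, $INC=O(K)$.

2. For each diagonal column $j\in N$, its node $k$ finds an artificial column $i$ with $\Theta^k[i,j]\ne0$ and exchanges $i$ for $j$. If there were no such $i$, column $j$ would be a combination of the non-artificial columns of the local basis. After Step 1 these all belong to the new basis, so this is impossible.

   $work=O(dK^2)$, $INC=O(K)$.

3. For each of these local pivots, at most $4K$ in all, the node sends $r$, $j$, $\alpha$ and $\rho$ to node 0. It also sends the final row of each position that was not artificial before Step 1 and is artificial now. There are at most $2K$ such rows in all.

   $work=O(dK^2)$, $INC=O(dK)$.

4. Node 0 revises $\Phi$. It discards the positions that are no longer artificial. For a position $r$ of block $k$ that is artificial both before and after, it subtracts $\sum\alpha(r)\rho$, summed over the local pivots of block $k$. Define $\alpha(r)=0$ when the pivot and the position belong to different blocks. Then all these sums form a single product, of a matrix of size at most $d\times4K$ and one of size at most $4K\times O(d)$. Finally node 0 inserts the rows received in Step 3.

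   $work=O(K^3+d^2)$, $INC=0$.

5. Node 0 revises $\mathcal C$, reads $Z$ from $\Phi$, and inverts it. It then applies Lemma 4.3 with $P=Z^{-1}$.

   $work=O(dK^2)$, $INC=0$.

Only node 0 and the nodes of columns in $L\cup N$ take part. We have proved:

**Theorem 5.1.** *With stored columns, a reinversion after at most $2K$ pivots requires $O(dK^2)$ work and $O(dK)$ communication.*

## 6. BLOCK UPDATE PROCEDURE

Between reinversions, node 0 also keeps $L$, $N$, $M^{-1}$, the rows $\theta_c$ for $c\in L$, and the vectors $y_j$ for $j\in N$. By (3.2), an entry $H_0[c,j]$ costs $O(d)$ operations once $\theta_c$ and $y_j$ are at hand.

These are the steps for recording a pivot in which $c$ leaves and $j$ enters.

1. If $c\in\mathcal S$, its node computes $\theta_c$ by Lemma 4.2 and sends it to node 0.

   $work=O(dK)$, $INC=O(d)$.

2. Node 0 looks up $y_j$ if $j$ is tabulated, and otherwise computes it by Lemma 4.3.

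   $work=O(dK)$, $INC=0$.

3. Node 0 revises $L$ and $N$, and evaluates the $O(K)$ new entries of $M$ by (3.2).

   $work=O(dK)$, $INC=0$.

4. Node 0 updates $M^{-1}$.

   $work=O(K^2)$, $INC=0$.

To obtain an entry $H[c,j]$ of the current tableau, we execute Steps 1 and 2 for $c$ and $j$. We then evaluate $H_0[L,j]$ and, if $c\notin N$, also $H_0[c,N]$ and $H_0[c,j]$. These $O(K)$ entries cost $O(dK)$, and (3.1) gives the answer in $O(K^2)$ more operations.

Combining these bounds with Theorem 5.1 and Lemma 4.1, we obtain our main result. The columns marked [14] repeat Theorem 7.1 of that paper.

**Theorem 6.1.** *Assume stored columns and exact arithmetic. After $O(d^{2.368})$ operations of preprocessing per node, every pivot of any sequence can be processed deterministically within the following worst-case bounds, whose constants do not depend on $b$. Any entry of the current tableau $B^{-1}[A\ \ I]$ can be obtained within the same bounds.*

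| Case | $pTime$ in [14] | $INC$ in [14] | $work$, hence also $pTime$ | $INC$ |
|---|---|---|---|---|
| I, II | $12d^2$ | $3d$ | $O(d^{1.684})$ | $O(d)$ |
| III | $8d^2$ | $2d$ | $O(d^{1.684})$ | $O(d)$ |
| IV | $12d^2+bd$ | $bd$ | $O(d^{1.684})$ | $O(d)$ |
| V | $6d^2+bd$ | $bd$ | $O(d^{1.684})$ | $O(d)$ |

If the right-hand side $h$ is stored as an angular column that never enters, the value of each basic variable is one of these entries.

The representation also solves general systems, at the same order of cost as back substitution with $U$. To compute $B_0^{-1}v$, apply (3.2) to $v$ as if it were an angular column. This takes two products with each $\Theta^k$ and one with $Z^{-1}$. By (3.1), the components of $B^{-1}v$ in $N$ are $w=M^{-1}(B_0^{-1}v)[L]$. The others are the corresponding components of $B_0^{-1}(v-A[\bullet,N]w)$. For a system with $B^t$ we apply the transposed maps in reverse order, and broadcasts become sums. In both cases $pTime=O(d^2+bd)$ and $INC=O(bd)$.

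We can now compare Theorem 6.1, and the iteration bound $O(bd^{1.684})$ of the next section, with other techniques.

- On one processor, the update of [14] costs order $d^2$ in cases I–III and order $bd^2$ in cases IV and V. An iteration, with its back substitutions, costs order $bd^2$. The structured simplex methods of [9], [11] and [15] rely on products and substitutions with the blocks, each of which costs order $d^2$ when the blocks are dense. We know of no earlier bound that is subquadratic in $d$ uniformly in $b$.

- General dynamic inverses [6], [13], which were applied to the simplex method in [5], ignore the blocks and work with matrices of order $n=\Theta(bd)$. With (4.1) they give about $n^{3/2}$ operations for an iteration, and the exponent was recently lowered to $1.49987$ in [1]. If only single entries are queried, they give $O(n^{1.31})$ [16, Section 7]. These bounds are preferable when there are very few blocks. For $b\ge d^{0.37}$, our bounds for a pivot and for an iteration are polynomially smaller than the corresponding bounds in both lists.

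## 7. ROWS, COLUMNS AND ARBITRARY COLUMNS

A simplex iteration needs a whole row and a whole column of $H$. By (3.2), the column requires a product of $y_j$ with a dense matrix at every node, and computing these products directly would bring back the cost $bd^2$. We avoid them by giving each node a table of its own.

Say that node $k\ge1$ *owns* the own columns of block $k$, and that node 0 owns the angular columns. A row of a tableau belongs to the owner of its basic column. Rows and columns will be delivered in parts, each entry at its owner.

Assume stored columns. We add two steps to the reinversion, and the corresponding computations to the preprocessing.

6. Node 0 broadcasts $L$, $N$ and the messages of Step 3. Every node repeats Steps 4 and 5, and so keeps its own copy of $\Phi$ and $Z^{-1}$.

   $pTime=O(dK^2)$, $INC=O(bdK)$.

7. Each node $l\ge1$ computes $\Theta^l$ explicitly. Each node $l\ge0$ forms the matrix $P^l$ with rows $g_cZ^{-1}$, for the reference basic columns $c$ that it owns. It then tabulates $P^lz_j$ by Lemma 4.3.

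   $pTime=O(dK^2)$, $INC=0$.

For a row $c$ owned by node $l$, formula (3.2) now reads

$$H_0[c,j]=\theta_c(j)-P^l[c,\bullet]\,z_j. \tag{7.1}$$

*A reference column $j$.* Node 0 broadcasts the index $j$. Each node $l$ obtains $P^lz_j$ by Lemma 4.3, and hence its part of the column.

$pTime=O(dK)$, $INC=O(b)$.

*A reference row $c$, owned by node $l$.* Node $l$ reads the entries in the tabulated columns from its table and sends them to their owners. There are $O(d^2/K)=O(dK)$ of these entries, and also $O(bd)$. To each light block $k$ it sends the $\delta(k)\le K$ numbers $P^l[c,\mathcal A_k]$, and node $k$ multiplies them into the artificial rows of its own columns. The term $\theta_c$ affects only nodes $l$ and 0. The part at a node $k\notin\{0,l\}$ with $\delta(k)=0$ is zero.

$pTime=O(dK)$, $INC=O(bd)$.

When a pivot is recorded, we compute the reference row of the leaving column, if it joins $L$, and the reference column of the entering one, if it joins $N$. Thus the nodes always hold their parts of $H_0[L,\bullet]$ and $H_0[\bullet,N]$. The new entries of $M$ are among these, and node 0 updates $M^{-1}$.

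For a current column $j$, node 0 collects $H_0[L,j]$ and broadcasts $w=M^{-1}H_0[L,j]$. By (3.1), the entries in $N$ are given by $w$. Each node obtains its other entries from $H_0[\bullet,j]-H_0[\bullet,N]w$ in $O(dK)$ operations.

For a current row $c$, node 0 broadcasts $H_0[c,N]M^{-1}$, or row $c$ of $M^{-1}$ if $c\in N$. Each node multiplies this vector into its part of $H_0[L,\bullet]$ and applies (3.1), again in $O(dK)$ operations. Lemma 4.1 now gives:

**Theorem 7.1.** *Assume stored columns and exact arithmetic. After $O(d^{2.368})$ operations of preprocessing per node, any pivot can be processed, and any complete row or column of the tableau computed, with worst-case $pTime=O(d^{1.684})$ and $INC=O(bd)$. In particular, an iteration of the simplex method with Dantzig's or Bland's rule takes $O(bd^{1.684})$ operations in total.*

For the last statement, keep the basic solution and the reduced costs at their owners. Given the pivot row and column, they are revised in $O(d)$ operations per node. The choices of entering and leaving column are minimizations over $O(bd)$ numbers.

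We turn to arbitrary columns. Here we let $A$ contain only columns already seen, and give every entering column a new name. Initially $A$ is the first basis. Each reinversion begins with one more step.

0. Redefine $A$ to consist of the columns of $\mathcal B_0\cup N$, so that each block has at most $d+2K$ columns. Each node builds the structure of Lemma 4.2 afresh for this matrix, with its local basis and row positions unchanged. For the columns of $N$, the entries in the artificial rows are collected and broadcast; there are at most $2Kp$ of them. Every node inserts them in $\Phi$ and deletes the columns that were dropped.

   $pTime=O(dK^2)$, $INC=O(bdK)$.

Steps 1–7 then apply as before. Since $\hat A$ contains the unit columns, the procedure for reference rows yields any row of $B_0^{-1}$. The part of this row that multiplies the rows of block $k$ is delivered at node $k$.

Between reinversions, the columns $a_j$, $j\in N$, are not in $A$. Lemma 3.1 still applies, with

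$$H_0[c,j]=B_0^{-1}[c,\bullet]\,a_j.$$

Each node keeps its parts of these columns and of the rows $B_0^{-1}[L,\bullet]$. A new row or column of $M$, or a vector $H_0[c,N]$, then costs each node $O(K)$ inner products of length at most $d$.

It remains to add the contributions at node 0. By (7.1), row $c$ of $B_0^{-1}$ vanishes outside the block of $c$ and the blocks of positive deficiency. By (2.1) there are at most $d$ blocks of positive deficiency. So only $O(d+K)=O(d)$ nodes contribute, and the additions cost $O(dK)$.

Thus $M^{-1}$ is maintained with $pTime=O(dK)$ and $INC=O(bd)$. Formula (3.1), restricted to the unit columns, gives a row of $B^{-1}$ as before. By Lemma 4.1 we have:

**Theorem 7.2.** *Assume exact arithmetic and allow arbitrary columns. After $O(d^{2.368})$ operations per node to preprocess the first basis, any pivot can be processed, and any row of $B^{-1}$ computed, with worst-case $pTime=O(d^{1.684})$ and $INC=O(bd)$.*

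This lowers the processing time of [14] in all five cases with no further assumption on the problem. In cases I–III it is paid for with more communication, and possibly with more total work.

## 8. THE CHOLESKY FACTOR

The procedures above do not use $U$. We now show that, with stored columns, $U$ itself can be maintained implicitly in subquadratic parallel time. Square roots have unit cost in this section.

As in [14], the blocks are ordered with the angular one last, and an entering column goes to the end of its block. We take the diagonal of $U$ positive. Let $\mathcal P$ be the set of basic columns preceding $c$, and let $\Pi$ be the orthogonal projection onto the complement of their span. Then, for $j$ equal to or following $c$,

$$U[c,j]=a_c^t\Pi a_j\big/\sqrt{a_c^t\Pi a_c}. \tag{8.1}$$

We use the shorter period $K'=2\lceil d^{0.57}\rceil$. Recording a pivot only revises the column order and two lists. The list $J^-$ holds the reference columns that have left at some time, and $J^+$ holds the current basic columns that have entered since the reference. A column may be on both.

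Reinversion computes from scratch the block orthogonal factorization $B_0=QU_0$ of [14, Section 5], and some products. Write $R=Q^tA$, and index its rows, which we call coordinates, by $\mathcal S\cup\mathcal C$.

1. Node $k$ forms a local basis, with the artificial columns last, and factors it as $\bar B^k=Q^k\bar V^k$ through the Cholesky factorization of $(\bar B^k)^t\bar B^k$. It computes $(\bar V^k)^{-1}$ and $(Q^k)^t[D^k\ E^k]$. The first $n(k)$ rows of the latter form a matrix $R^k$, which contains the diagonal block $V^k$ and the angular block $W^k$ of $U_0$.
2. Node 0 collects the remaining rows, $p$ in all. It factors their basic angular columns as $Q^0S$, and broadcasts $Q^0$ and $S^{-1}$.
3. Every node computes $R[\mathcal C,j]$ for the columns $j$ of $A$ that it owns, by applying $(Q^0)^t$ to those remaining rows. Node $k\ge1$ also computes $(V^k)^{-1}(V^k)^{-t}$, $(V^k)^{-1}R^k$, and the angular block $-(V^k)^{-1}W^kS^{-1}$ of $U_0^{-1}$.

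Each node performs a bounded number of dense operations of order $O(d)$. Since $\omega\le9/4$, we have $pTime=O(d^{2.251})$ and $INC=O(bd^2)$. Dividing by $K'$ gives $O(d^{1.681})$ and $O(bd^{1.43})$.

Consider a query (8.1) in which $c$ is angular. Let $\mathcal P_0$ consist of $\mathcal S$ and the reference angular columns preceding $c$; take all of them if $c\in J^+$. Then $\mathcal P_0$ is a prefix of the reference order. Moreover $\mathcal P$ is the disjoint union of $\mathcal P_0\setminus J$ and $J'$, where $J=J^-\cap\mathcal P_0$ and $J'=J^+\cap\mathcal P$. Put

$$X=J'\cup\{c,j\},\qquad \Sigma=U_0^{-1}[J,\mathcal P_0],\qquad F=\Sigma\,R[\mathcal P_0,X],$$

and let $G$ be the submatrix of $R[\bullet,X]$ formed by the coordinates outside $\mathcal P_0$.

In the coordinates given by $Q$, the columns $\mathcal P_0$ span the coordinate subspace of $\mathcal P_0$. The rows of $\Sigma$ are rows of $U_0[\mathcal P_0,\mathcal P_0]^{-1}$. Hence, within that subspace, they are a basis of the orthogonal complement of the columns $\mathcal P_0\setminus J$. The Gram matrix of the columns $X$, after projecting out $\mathcal P_0\setminus J$, is therefore

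$$\Gamma=G^tG+F^t(\Sigma\Sigma^t)^{-1}F. \tag{8.2}$$

The block $\Gamma[J',J']$ is positive definite, because the columns $\mathcal P$ are independent. Its Schur complement in $\Gamma$ contains the two inner products in (8.1).

To evaluate (8.2), split the sums defining $\Sigma\Sigma^t$ and $F$ between the coordinates $\mathcal S$ and $\mathcal C$. The contribution of $\mathcal S$ to any entry is zero, or is a single entry of one of the matrices $(V^k)^{-1}(V^k)^{-t}$ and $(V^k)^{-1}R^k$. The contributions of $\mathcal C$, and the matrix $G^tG$, are products of dimensions at most $O(K')\times d\times O(K')$. Their factors, $O(dK')$ numbers, were computed in the reinversion and are sent to node 0. By (4.1), the exponent of these products is at most

$$0.57\,\omega(1,1/0.57,1)\le 1+0.57+0.57^2/4<1.652.$$

The remaining operations are on matrices of order $O(K')$ and cost $O(d^{1.3})$.

Now let $c$ belong to diagonal block $k$. The vector $\Pi a_c$ is supported on the rows of that block, and depends only on the predecessors of $c$ within the block. So $U[c,j]=0$ if $j$ lies in another diagonal block. Otherwise node $k$ applies the same argument to $[D^k\ E^k]$, with $Q^k$ and $\bar V^k$ in place of $Q$ and $U_0$. Here $\mathcal P_0$ consists of the reference columns of $B^k$ preceding $c$, or all of them if $c\in J^+$, and the two lists are restricted to block $k$. There are at most $d$ coordinates, so the same bounds hold. Lemma 4.1, with period $K'$, gives:

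**Theorem 8.1.** *Assume stored columns and exact arithmetic with square roots. After $O(d^{2.251})$ operations of preprocessing per node, any pivot can be processed with worst-case $pTime=O(d^{1.684})$ and $INC=O(bd^{1.43})$. Any entry of the current Cholesky factor $U$ can be computed with $O(d^{1.684})$ work and $O(d^{1.57})$ communication.*

## 9. FINAL REMARKS

The proofs of Theorems 6.1, 7.1 and 7.2 use fast multiplication only through (4.2). They give the exponent $1+\kappa$ for a pivot, and $1+2\kappa$ for preprocessing, for every $\kappa<1$ satisfying that condition. Thus their subquadratic bounds do not depend on the recent estimate (4.1). Le Gall's bound $\omega(1,0.75,1)<2.191$ [10] already gives the exponent $7/4$. If $\omega=2$, every exponent above $5/3$ is attained. We do not claim that any of these exponents is optimal.

The results are asymptotic operation counts, and the constants in fast multiplication are large. A table from Lemma 4.3 may occupy order $d^3/K$ words. We have not analyzed rounding errors, whereas numerical stability is one of the reasons for the orthogonal updates in [14]. Pricing rules that solve a system with a dense right-hand side at every iteration, such as steepest edge, still cost order $d^2$ per node with our methods.
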